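# The Memory Needed, Uniformly in the Horizon, for Safety Control of a Partially Observable Thermostat

Claude

*Autonomous unpublished manuscript*

## Abstract

Lesser and Oishi derived a sufficient statistic for safety control under noisy observations. It is a function in $L^1$, and they asked whether it can be compressed, for instance to a Gaussian, in a thermostat that heats one room. We determine how far any compression can go. Consider a one-room on/off thermostat with Gaussian noise that satisfies a nondegeneracy condition, and let $L=\log(1/\varepsilon)$. In the worst case over the horizon, $\Theta(L^{3/2}/\sqrt{\log L})$ bits of memory are necessary and sufficient to come within $\varepsilon$ of the maximal safety probability. When one step of heating adds more than the width of the safe interval, the logarithm of the least number of controller states is $(\sqrt2/3+o(1))L^{3/2}/\sqrt{\log L}$. Without this extra hypothesis, the normalized information states produced by observations in a sufficiently large bounded interval have $\varepsilon$-entropy $(4/3+o(1))L^{3/2}/\sqrt{\log L}$. Neither constant depends on the dynamics or the noise levels.

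## 1 Introduction

Stochastic reachability asks for the largest probability with which a controller can keep a system in a safe set. For fully observed discrete time stochastic hybrid systems, the problem is solved by dynamic programming (Abate et al., 2008). For noisy observations, Ding et al. (2013) and Lesser and Oishi (2014a) reduced it to a fully observed problem, the latter by adapting the information state of James et al. (1994). The new state is the density of the hidden state, taken jointly with the event that no violation has yet occurred.

Lesser and Oishi observe that this density is already awkward for a single heated room, because restriction to the safe set destroys Gaussianity. They suggest that a Gaussian approximation might be adequate, and they ask when the statistic stays in a manageable subset of $L^1$. Their later papers (2014b, 2014c) develop grid and Gaussian mixture approximations with error bounds. These leave open how much information a nearly optimal controller must keep.

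Several lines of work bear on that question. Results such as Hazewinkel et al. (1983) exclude exact finite dimensional filters, but give no rate of approximation. Hsu et al. (2007) bound the cost of planning by the covering number of the reachable beliefs. Kara et al. (2024) prove near optimality of finite windows of quantized observations. Under geometric forgetting, such a window holds $O(L)$ observations with $O(L)$ bits each, for a total of $O(L^2)$ bits.

The closest lower bounds that we know concern finite hidden state spaces. Feng and Meng (2026) show that $O(L)$ bits suffice to predict a positive hidden Markov model, and that this order is necessary for nondegenerate two-state models. Kutay et al. (2026) give a converse for finite-state controllers of discounted problems. It separates histories by the action that they require at one time, so it distinguishes at most as many classes as there are actions.

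We show that, for a nondegenerate one-room thermostat, the memory required in the worst case over the horizon has order
$$\Gamma(L)=L^{3/2}/\sqrt{\log L}.$$
The contributions are 1) a lower bound for all controllers, whatever they store, 2) a controller of the same order, whose leading constant also matches when the heating step exceeds the width of the safe set, and 3) the exact leading term of the metric entropy of the sufficient statistic for bounded observations.

The main step is to estimate, from both sides, the volume swept out by the information state as $n$ past observations vary. We borrow two identities from random matrix theory, Yomdin's method for covering images of polynomial maps (Yomdin and Comte, 2004), and the cut argument of one-way communication complexity (Kushilevitz and Nisan, 1997). The controller rounds a filter that contracts Hilbert's metric, a known device (see Atar and Zeitouni, 1997, for the contraction and Feng and Meng, 2026, for the rounding).

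Section 2 describes the system, and Section 3 states the problem and the results. Section 4 treats the temperature benchmark and the consequences for computation. Section 5 concludes, and the proofs are collected in the Appendix.

## 2 A Partially Observable Stochastic Hybrid System

We use the one-room model of Lesser and Oishi (2014a, Section 4.1), rescaled so that the safe set is $K=[-1,1]$.

**Definition 1** (Thermostat). The temperature $x_k\in\mathbb R$, heater mode $q_k\in\{0,1\}$ and command $u_k\in\{0,1\}$ satisfy
$$q_{k+1}\sim T_q(\cdot\mid q_k,u_k),\qquad x_{k+1}=ax_k+b(q_{k+1})+v_k,\qquad y_k=x_k+w_k. \tag{1}$$
Here $q_0=0$, and $x_0$, $v_k\sim\mathcal N(0,v^2)$ and $w_k\sim\mathcal N(0,w^2)$ are independent nondegenerate Gaussians. At each time $k\ge1$ the controller observes $(y_k,q_k)$.

**Assumption 1** (Nondegeneracy). We have $a>0$, $b(0)<b(1)$, and $T_q(1\mid q,1)>T_q(1\mid q,0)$ for both $q$. Moreover,
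$$x_*=-\frac{b(0)+b(1)}{2a}\in(-1,1).$$

The last condition says that, for one step, heating is safer at the cold end of $K$ and not heating is safer at the warm end. Both reliable and unreliable actuators are allowed.

Assumption 1 holds throughout. Logarithms are natural. The positive constants $c,C$ may change from line to line. They and all asymptotic estimates may depend on the fixed model.

## 3 Reachability with Limited Memory

### 3.1 Cost Function

For a horizon $N$ and a policy $\pi$, let $r_K(\pi)=\mathbb P^\pi[x_0,\dots,x_N\in K]$. Let $r_K^*$ be its supremum over policies that use the whole observation history.

**Definition 2** (Problem Statement). An $M$-state controller has a fixed initial state and command, and evolves by Borel maps
$$(m_k,u_k)=\mu_k(m_{k-1},y_k,q_k),\qquad m_k\in\{1,\dots,M\}.$$
The maps may depend on $N$, on $\varepsilon$, and on a random seed independent of the system. Let $M(N,\varepsilon)$ be the least $M$ for which some such controller has $r_K(\pi)\ge r_K^*-\varepsilon$. The problem is to find the growth of $M(\varepsilon)=\sup_N M(N,\varepsilon)$ as $\varepsilon\to0$.

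The clock, the current observation and all computation are free. Only information carried between steps is counted.

### 3.2 Sufficient Statistic

Let $\sigma_k$ be the information state of Lesser and Oishi, restricted to $K$ and normalized. It is the density of $x_k$ given the observations and the event $x_0,\dots,x_k\in K$. It satisfies $\sigma_k=U_{y_k,q_k}\sigma_{k-1}$, where
$$U_{y,q}\sigma(x)\propto e^{-(y-x)^2/2w^2}\int_K e^{-(x-ax'-b(q))^2/2v^2}\sigma(x')\,dx',\qquad x\in K. \tag{2}$$
Let $\Sigma_Y$ be the set of all $\sigma_k$, $k\ge0$, obtained from arbitrary mode sequences and observations in $[-Y,Y]$.

Put
$$\beta=\frac a{v^2},\qquad \alpha=\frac1{w^2}+\frac{1+a^2}{v^2},\qquad g(x)=e^{-\alpha x^2/2},$$
$$\theta_k=\frac{y_k}{w^2}+\frac{b(q_k)}{v^2}-\beta b(q_{k+1})\qquad(k\ge1).$$
Fix the modes, expand the squares in the joint Gaussian density, and integrate out $x_0,x_1,\dots$ over $K$ in turn. Up to factors that do not involve the temperatures, this produces
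$$\nu_0(x)=e^{\theta_{-1}x^2+\theta_0x},\quad F_k(z)=\int_Ke^{\beta zx}\nu_k(x)\,dx,\quad \nu_k(x)=e^{\theta_kx}g(x)F_{k-1}(x). \tag{3}$$
The numbers $\theta_{-1},\theta_0$ are fixed by the model and $q_1$, but it will help to differentiate in them too. Write $\partial_j=\partial/\partial\theta_j$.

We summarize the first $n$ observations by the entire function
$$f_\theta(\tau)=\frac{g(1-\tau)F_n(1-\tau)}{g(1)F_n(1)}. \tag{4}$$
Let $\|p\|$ denote the supremum of $|p|$ on the complex disc $|\tau|\le4$. Uniformly in $n$ and real $\theta$, we have $f_\theta(0)=1$, $\|f_\theta\|\le C$, $\|\partial_jf_\theta\|\le C$, and $f_\theta\ge c$ on $[0,2]$.

**Lemma 1.** There is $R\ge1$ such that the following hold for any fixed $R'>R$, all $n\ge2$ and all $\theta_1,\dots,\theta_n\in[R,R']$.

1. The matrix $J=[\partial_jf_\theta(i/(n+2))]$, with $1\le i\le n+2$ and $-1\le j\le n$, satisfies
$$|\det J|\ge\exp(-\tfrac16n^3\log n-Cn^3).$$
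2. Every linear combination $p$ of the $\partial_jf_\theta$ satisfies $\sup_{[0,\rho]}|p|\ge(c\rho)^{n+2}\|p\|$ for $0<\rho\le1$.

From now on, fix $Y_0\ge1$ and $R'$ so that $y_k\in[Y_0-1,Y_0]$ implies $\theta_k\in[R,R']$ for all modes.

### 3.3 Recovering the Statistic from Decisions

A controller need not store the information state, so we must show that its binary decisions depend on the fine structure of that state. Take $N=n+3$, so that $u_{n+2}$ is the last command. The function
$$\chi(x)=\mathbb P[ax+b(0)+v_0\in K]-\mathbb P[ax+b(1)+v_0\in K]$$
has the sign of $x-x_*$. Hence
$$h(t)=\int_Ke^{t(x-x_*)}e^{-(v^{-2}+w^{-2})x^2/2}\chi(x)\,dx$$
has positive derivative on $\mathbb R$ and tends to $\pm\infty$ as $t\to\pm\infty$. Let $t_*$ be its real zero, and define
$$\eta(t)=\frac{h(t_*+\beta t)}{\beta h'(t_*)},\qquad G_p(s,t)=s\int_0^2p(\tau)e^{-s\tau}\eta(t-\tau)\,d\tau.$$
The function $\eta$ is entire, with $\eta(0)=0$, $\eta'(0)=1$ and $\eta'>0$ on $\mathbb R$.

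Reparametrize the last two observations by
$$s=\theta_{n+1}+\beta x_*,\qquad t=1+\beta^{-1}\big(y_{n+2}/w^2+b(q_{n+2})/v^2-t_*\big).$$
For fixed modes, multiply the joint Gaussian density of temperatures and observations by $\chi(x_{n+2})$, and integrate $x_0,\dots,x_{n+2}$ over $K$. For $s\ge1$, substituting $x_{n+1}=1-\tau$ and using (3) gives
$$Z\,G_{f_\theta}(s,t),\qquad Z=e^{O(n)}\frac{F_n(1)}{s}\exp\Big(s+\beta tx_*-\sum_{k=1}^{n+2}\frac{y_k^2}{2w^2}\Big)>0. \tag{5}$$
Also $G_{f_\theta}(s,0)<0<G_{f_\theta}(s,2)$, and
$$c\le\partial_tG_{f_\theta}(s,t)\le C\qquad(s\ge1,\ |t|\le2). \tag{6}$$
Thus $G_{f_\theta}(s,\cdot)$ has a unique zero $t_\theta(s)\in(0,2)$. The optimal last command is $1$ below this threshold and $0$ above it.

For a set $A$ of values of $s$, let $\langle\cdot,\cdot\rangle_A$ and $\|\cdot\|_A$ refer to $L^2$ of the uniform probability measure on $A$. The next lemma says that the threshold curve detects every direction in Lemma 1, at a loss of only $e^{-Cn}$.

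**Lemma 2.** There is a constant $\rho\in(0,\frac12)$ with the following property. Let $n$ be large, $D=2(n+2)$ and $S=D/\rho$, and let $A\subset[S,2S]$ have measure at least $S/3$. For $\theta$ as in Lemma 1 and every real linear combination $p$ of the $\partial_jf_\theta$,
$$\max_{0\le l\le D}\big|\langle G_p(s,t_\theta(s)),(S/s)^l\rangle_A\big|\ge e^{-Cn}\|p\|.$$

### 3.4 Entropy and Memory Bounds

Let $\ell$ be large and $\delta=e^{-\ell}$. A map $\Phi$ from a box $B\subset\mathbb R^m$ to $\mathbb R^r$ is called *tame* if:

- $m,r\le C\ell$, and the sides of $B$ have lengths in $[c,C\ell]$;
- each component extends holomorphically, with modulus at most $C$, to $\{\theta\in\mathbb C^m:\sum_i|\operatorname{Im}\theta_i|<c\}$.

The second condition holds for the expectation of a bounded function under a normalized tilt $e^{\sum\theta_ix_i}$ of a positive measure with $|x_i|\le1$. Indeed, if $\sum|\operatorname{Im}\theta_i|<1$, the normalizing integral has modulus at least $\cos1$ times its value at $\operatorname{Re}\theta$. This applies to $f_\theta(\tau)$ and to the moments of $\sigma_k$.

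**Lemma 3.** Let $\Phi$ be tame.

1. Suppose that on a Borel set $\Omega\subset B$ we have $|\Phi|_\infty\le C\delta$, and that at each point of $\Omega$ some $m\times m$ minor of $\nabla\Phi$ has modulus at least $\gamma\ge e^{-\ell^2}$. Then $\operatorname{vol}\Omega\le\ell^{O(\ell)}\delta^m/\gamma$.
2. Suppose that all $j\times j$ minors of $\nabla\Phi$ are bounded by $\gamma_j$ on $B$, with $\gamma_0=1$. Then $\Phi(B)$ is covered by $\ell^{O(\ell)}\max_j\gamma_j\delta^{-j}$ cubes of side $C\delta$.

For positive densities on $K$, Hilbert's metric is $d_H(\sigma,\sigma')=\max\log(\sigma/\sigma')-\min\log(\sigma/\sigma')$. It satisfies $\|\sigma-\sigma'\|_{L^1}\le e^{d_H(\sigma,\sigma')}-1$.

**Lemma 4.** The set $\Sigma_\ell$ contains a $C\delta$-net for $d_H$ with at most $\exp((\frac43+o(1))\Gamma(\ell))$ points.

These lemmas give the two main results. In both, $L=\log(1/\varepsilon)\to\infty$.

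**Theorem 1.** Under Assumption 1, let $\mathcal C(\varepsilon,Y)$ be the least number of $L^1$ balls of radius $\varepsilon$ that cover $\Sigma_Y$. Uniformly for $Y_0\le Y\le L$,
$$\log\mathcal C(\varepsilon,Y)=\Big(\frac43+o(1)\Big)\frac{L^{3/2}}{\sqrt{\log L}}.$$

**Theorem 2.** Under Assumption 1,
$$\Big(\frac{\sqrt2}3-o(1)\Big)\frac{L^{3/2}}{\sqrt{\log L}}\le\log M(\varepsilon)\le\Big(\frac43+o(1)\Big)\frac{L^{3/2}}{\sqrt{\log L}}.$$
The lower bound already holds at the horizon $N=\lfloor\sqrt{2L/\log L}\rfloor+3$. If also $b(1)-b(0)>2$, then
$$\log M(\varepsilon)=\Big(\frac{\sqrt2}3+o(1)\Big)\frac{L^{3/2}}{\sqrt{\log L}}.$$

At the stated horizon, $r_K^*\ge e^{-CN}=\varepsilon^{o(1)}$. The tolerance is therefore far smaller than the optimal safety probability.

## 4 Case Study and Computational Issues

### 4.1 Temperature Regulation

The benchmark of Lesser and Oishi has safe set $[17.5,22]$, loss rate $b_1$, heater gain $c_1$ and ambient temperature $x_a$. Rescaling gives
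$$a=1-b_1,\qquad b(q)=\frac{c_1q+b_1(x_a-19.75)}{2.25}.$$
Suppose that $0<b_1<1$, $c_1>0$, and the command to heat makes heating more likely. Assumption 1 then reads $|c_1+2b_1(x_a-19.75)|<4.5(1-b_1)$. The exact constant in Theorem 2 applies if, in addition, $c_1>4.5$.

### 4.2 Computational Consequences

The ordinary posterior of (1) is Gaussian, so for bounded observations it can be described to accuracy $\varepsilon$ with $O(L)$ bits. The larger rate in Theorem 1 is due entirely to conditioning on past safety.

Theorem 1 also limits parametric approximations. Suppose that a family of densities indexed by $[0,1]^d$ is $\varepsilon^{-\lambda}$-Lipschitz from the maximum norm to $L^1$, for a fixed $\lambda\ge0$, and approximates every member of $\Sigma_{Y_0}$ within $\varepsilon$. A parameter grid gives $\mathcal C(2\varepsilon,Y_0)\le(1+\varepsilon^{-\lambda-1})^d$. Hence
$$d\ge\Big(\frac{4}{3(\lambda+1)}-o(1)\Big)\sqrt{\frac L{\log L}}.$$
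In particular, no such family built from a fixed number of Gaussians reaches arbitrary accuracy.

These statements are asymptotic, and they do not exclude a useful Gaussian approximation at moderate accuracy. The upper bounds count states, not the work needed to compute the controller's maps.

## 5 Conclusion

For a nondegenerate one-room thermostat, nearly optimal safety control requires $\Theta(L^{3/2}/\sqrt{\log L})$ bits in the worst case over the horizon. This lies strictly between the cost of a quantized Kalman estimate and that of a uniformly quantized observation window. Rounding the statistic of Lesser and Oishi attains this order. It also attains the best leading constant when $b(1)-b(0)>2$. For smaller heating steps we have not determined the controller constant beyond the bounds $\sqrt2/3$ and $4/3$. The case of several coupled rooms also remains open.

## 6 Appendix

Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$, and let $\int_<$ denote integration over $-1<x_1<\dots<x_m<1$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
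$$\det[e^{\beta z_ix_j}]_{i,j\le m}=\kappa_m\Delta(z)\Delta(x)I(z,x), \tag{7}$$
where, with $dU$ the Haar probability measure on the unitary group,
$$I(z,x)=\int e^{\beta\sum_{i,j}z_ix_j|U_{ij}|^2}dU,\qquad \kappa_m=\frac{\beta^{m(m-1)/2}}{\prod_{l<m}l!}=e^{-\frac12m^2\log m+O(m^2)}.$$
The matrix $(|U_{ij}|^2)$ is doubly stochastic. So on $K^m\times K^m$ we have $|\log I|\le\beta m$, and every first partial derivative of $\log I$ has modulus at most $\beta$.

We also use Andréief's identity,
$$\det\Big[\int_K\varphi_i\psi_j\Big]=\int_<\det[\varphi_i(x_l)]\det[\psi_j(x_l)]\,dx.$$

### 6.1 Proof of Lemma 1

Each new observation contributes a term from each end of $K$. The following comparison prevents the two terms from cancelling.

**Proposition 1.** Let $W>0$ be symmetric and $C^1$ on $K^m$, with $\partial_{x_i}\log W\le\Lambda$ for all $i$, where $\Lambda\ge1$. Then
$$\int_<\Delta^2\prod_i(1-x_i)\,W\ \ge\ e^{-2\Lambda+\sqrt\Lambda/5}\int_<\Delta^2\prod_i(1+x_i)\,W.$$

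*Proof.* Given $x$, conjugate $\operatorname{diag}(-1,x_1,\dots,x_m)$ by a Haar unitary matrix, and let $x'$ be the spectrum of its $m\times m$ corner. The density of $x'$ is $m!\,\Delta(x')/\Delta(-1,x)$ on $-1\le x_1'\le x_1\le\dots\le x_m'\le x_m$ (Baryshnikov, 2001). The same formula shows that the integral of $m!\,\Delta(x)$ over all $x$ interlacing $(x',1)$ is $\Delta(x',1)$. By Fubini,
$$\int_<\Delta^2\prod(1-x_i)W=\int_<\Delta(x)^2\prod(1+x_i)\,\mathbb E[W(x')\mid x]\,dx.$$

Put $X=\sum(1-x_i)$. The expected trace of the corner is $\frac m{m+1}(\sum x_i-1)$, so
$$\mathbb E\Big[\sum(x_i-x_i')\,\Big|\,x\Big]=2-\frac{2+X}{m+1}.$$
Also $W(x')\ge W(x)e^{-\Lambda\sum(x_i-x_i')}$. By Jensen's inequality, the ratio of the two integrals in the statement is at least
$$\exp\Big(-2\Lambda+\Lambda\frac{2+\mathbb EX}{m+1}\Big),$$
where $x$ has the density $\varpi\propto\Delta^2\prod(1+x_i)W$ on $K^m$.

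Expanding $\sum_i\int\partial_{x_i}[(1-x_i^2)\varpi]=0$ gives
$$2m\,\mathbb E\sum x_i=\mathbb EX+\mathbb E\sum(1-x_i^2)\partial_{x_i}\log W\le(1+2\Lambda)\mathbb EX.$$
Since $\sum x_i=m-X$, we obtain $\mathbb EX\ge2m^2/(2m+1+2\Lambda)$.

If $m+1\le2\sqrt\Lambda$, then $2\Lambda/(m+1)\ge\sqrt\Lambda$. Otherwise $m\ge\sqrt\Lambda$, and
$$\frac{\Lambda\,\mathbb EX}{m+1}\ge\frac{\Lambda m}{2m+3\Lambda}\ge\frac{\sqrt\Lambda}5.\qquad\blacksquare$$

*A determinant recursion.* Let $e_0=\nu_0$ and $e_k(x)=e^{\theta_kx}g(x)$ for $k\ge1$. Evaluate the $m=k+3$ functions
$$\nu_k,\ \partial_0\nu_k,\ \partial_{-1}\nu_k,\ \partial_1\nu_k,\dots,\partial_k\nu_k \tag{8}$$
at $x_1,\dots,x_m$, and write their determinant as $\Delta(x)H_k(x)\prod_ie_k(x_i)$. The function $H_k$ is symmetric and entire, and $H_0=1$.

The derivative $\nu_k'$ lies in the span of (8), because
$$\nu_0'=\theta_0\nu_0+2\theta_{-1}\partial_0\nu_0,\qquad \nu_k'=\theta_k\nu_k-\alpha\,\partial_k\nu_k+\beta\,\partial_{k-1}\nu_k\quad(k\ge1).$$
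After division by $e_{k+1}$, the list (8) at step $k+1$ consists of $F_k$, its parameter derivatives, and $zF_k(z)$. Integration by parts gives
$$\beta zF_k(z)=\nu_k(1)e^{\beta z}-\nu_k(-1)e^{-\beta z}-\int_Ke^{\beta zx}\nu_k'(x)\,dx.$$
The last term is a combination of the other columns and drops out of the determinant. Andréief's identity and (7) then yield, for $z\in K^{m+1}$,
$$H_{k+1}(z)=\frac{\kappa_{m+1}}\beta\big(H^+(z)-(-1)^mH^-(z)\big), \tag{9}$$
where
$$H^\pm(z)=\nu_k(\pm1)\int_<\Delta(x)^2\prod_i\big[(1\mp x_i)e_k(x_i)\big]\,H_k(x)\,I(z,(x,\pm1))\,dx.$$

*Positivity.* We prove by induction that $H_k>0$ and $|\partial_{x_i}\log H_k|\le3\beta$ on $K^m$. Under this hypothesis, $H^\pm>0$ and $|\partial_{z_i}\log H^\pm|\le\beta$. For $k=0$ we have $m=3$, so the two terms in (9) add and the claim follows.

For $k\ge1$, apply Proposition 1 to
$$W=H_k(x)I(z,(x,1))\prod e_k(x_i),\qquad \Lambda=\theta_k+\alpha+4\beta.$$
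We have $I(z,(x,-1))\le e^{2\beta}I(z,(x,1))$ and $\nu_k(1)/\nu_k(-1)\ge e^{2\theta_k-2\beta}$. Therefore
$$H^+/H^-\ge\exp(\sqrt\Lambda/5-2\alpha-12\beta)\ge2$$
once $\theta_k\ge R$, with $R$ independent of $k$. The bracket in (9) is then at least $H^+/2$, and its partial derivatives have modulus at most $3\beta H^+/2$. This closes the induction.

*Size.* By (3), $\nu_k=e^{O(m)}$ on $K$. Also $\int_<\Delta^2\prod(1-x_i)\ge e^{-Cm^2}$. To see this, restrict $x$ to a cube of side $c/m$ on which $x_i\le0$ and $x_j-x_i\ge c(j-i)/m$. So (9) gives
$$\min H_{k+1}\ge\kappa_{m+1}e^{-Cm^2}\min H_k,$$
and hence $\min H_n\ge\exp(-\frac16n^3\log n-Cn^3)$.

Now let $m=n+3$. The determinant of $F_n$ and its $n+2$ parameter derivatives at $z_1,\dots,z_m$ is
$$\kappa_m\Delta(z)\widehat H(z),\qquad \widehat H(z)=\int_<\Delta(x)^2H_n(x)\prod_ie_n(x_i)\,I(z,x)\,dx. \tag{10}$$
On $K^m$ we have $\widehat H\ge e^{-Cm^2}\min H_n$. Take the nodes $1-i/(n+2)$, $0\le i\le n+2$, for which $|\Delta|\ge e^{-Cm^2}$. Passing from $F_n$ to $f_\theta$ multiplies the determinant by $\prod_i[g(z_i)/(g(1)F_n(1))]=e^{O(n^2)}$. The row at $\tau=0$ becomes $(1,0,\dots,0)$, so the result is $\pm\det J$. This proves part 1.

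For part 2, take $m$ equally spaced nodes in $[1-\rho,1]$, including the endpoints. Replacing one node by a complex $\zeta$ with $|\zeta-1|\le4$ increases $|\widehat H|$ by a factor of at most $e^{5\beta}$. By Cramer's rule and (10), every $\varphi$ in the span of $F_n$ and its parameter derivatives satisfies
$$|\varphi(\zeta)|\le e^{5\beta}\sum_i|\varphi(z_i)|\prod_{j\ne i}\frac{|\zeta-z_j|}{|z_i-z_j|}\le e^{5\beta}\Big(\frac{10e}\rho\Big)^{n+2}\max_i|\varphi(z_i)|.$$
Each $p$ has the form $g(1-\tau)\varphi(1-\tau)$ for such a $\varphi$, and part 2 follows. $\blacksquare$

### 6.2 Proof of Lemma 2

Normalize $\|p\|=1$ and write $p=\sum p_j\tau^j$. Then $p_0=0$ and $|p_j|\le4^{-j}$. Put $m=n+2$, so $D=2m$. Until the last line, constants do not depend on $\rho$.

*Truncation.* With $[\tau^l]$ denoting a Taylor coefficient at zero, let
$$P_p(z,t)=\sum_{l=0}^Dl!\,z^l\,[\tau^l]\big(p(\tau)\eta(t-\tau)\big),\qquad|t|\le2.$$
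For all $\tau\ge0$, the degree $D$ Taylor polynomial of $p(\tau)\eta(t-\tau)$ differs from $\mathbf 1_{[0,2]}(\tau)p(\tau)\eta(t-\tau)$ by at most $C(\tau/2)^{D+1}$. Integrating against $se^{-s\tau}$ gives
$$|G_p(s,t)-P_p(1/s,t)|\le C\rho^D\qquad(s\ge S). \tag{11}$$
The same estimate holds for $f_\theta$.

For complex $|z|\le1/D$,
$$P_{f_\theta}(z,t)=\eta(t)+z\big(f_\theta'(0)\eta(t)-\eta'(t)\big)+O(|z|^2).$$
For large $D$, Rouché's theorem gives a unique zero $\hat t(z)$ in a fixed small disc about $t=0$. It is analytic, real for real $z$, and equal to $z+O(|z|^2)$. By (6) and (11), $|t_\theta(s)-\hat t(1/s)|\le C\rho^D$. Consequently
$$G_p(s,t_\theta(s))=E(1/s)+O(\rho^D),\qquad E(z)=P_p(z,\hat t(z)), \tag{12}$$
and $|E|\le C$ on $|z|\le1/D$.

*The coefficients of $E$.* We have $E=\sum_{j=1}^Dp_jE_j$, where
$$E_j(z)=\sum_{i=0}^{D-j}(j+i)!\,z^{j+i}(-1)^i\frac{\eta^{(i)}(\hat t(z))}{i!}.$$
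For $j<D$, the terms $i=0,1$ sum to $j!z^j(-jz+O(j|z|^2))$. The remaining terms total $O(j!\,j^2|z|^{j+2})$, since $|\eta^{(i)}(\hat t)|/i!\le C4^{-i}$ and $(j+i)|z|\le1$. Thus
$$E_j=-j\cdot j!\,z^{j+1}(1+\epsilon_j(z)),\qquad\epsilon_j(0)=0,\qquad|\epsilon_j|\le C\ \text{ on }|z|\le1/D.$$

Use the submultiplicative norm $\|\sum a_lz^l\|_*=\sum|a_l|S^{-l}$. Cauchy's estimates give $\|E_D\|_*\le C\rho^D$ and $\|\epsilon_j\|_*\le C\rho$, which is at most $\frac12$ for small $\rho$. Since $j!/S^j\ge e^{-D}\rho^j$, part 2 of Lemma 1 gives
$$\|E\|_*\ge\frac{e^{-D}}{2S}\sum_{j<D}|p_j|\rho^j-C\rho^D\ge c^m\rho^{m+1}-C\rho^{2m}.$$

*Restriction to $A$.* Let $Q$ be the degree $D$ Taylor polynomial of $E$, evaluated at $z=1/s$. Then $\|E-Q\|_*\le C\rho^D$.

The Remez (1936) inequality says that a polynomial of degree $D$ bounded by $1$ on a subset of $[-1,1]$ of measure $\mu$ is bounded by $(8/\mu)^D$ on $[-1,1]$. Its coefficients then have absolute sum at most $(C/\mu)^D$. Apply this in the variable $S/s$ to the part of $A$ where $|Q|\le\sqrt2\|Q\|_A$. That part has measure at least $1/24$ in the new variable, so $\|Q\|_A\ge C^{-D}\|Q\|_*$.

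Let $\mathcal M$ be the maximum in the lemma. By (12),
$$\mathcal M\|Q\|_*\ge\langle G_p(s,t_\theta(s)),Q\rangle_A\ge\|Q\|_A^2-C\rho^D\|Q\|_*.$$
Hence $\mathcal M\ge c^m\rho^{m+1}-C\rho^{2m}$. Fix a sufficiently small $\rho<c/2$. For large $n$, this is at least $e^{-Cn}$. $\blacksquare$

### 6.3 Proof of Lemma 3

The product of the Bernstein ellipses of parameter $1+\ell^{-3}$ around the sides of $B$ lies in the domain of holomorphy. The Chebyshev coefficient of multi-index $\mathbf k$ is therefore at most $C2^m(1+\ell^{-3})^{-|\mathbf k|}$. Truncation at total degree $d=\lceil\ell^7\rceil$ approximates $\Phi$ within $e^{-\ell^3}$ in $C^1(B)$, and changes each minor by at most $e^{-\ell^3/2}$. This is negligible compared with both $e^{-\ell^2}$ and $\delta^r$. We may thus assume that $\Phi$ is polynomial of degree at most $d$.

We use Bézout's bound: $j$ equations of degree at most $d$ in $j$ unknowns have at most $d^j$ nondegenerate solutions.

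For part 1, split $\Omega$ into at most $2^r$ pieces according to which minor is large. On each piece, the corresponding $m$ components take values in a cube of side $C\delta$, and take each value at most $d^m$ times. The area formula bounds the volume of the piece by $(Cd\delta)^m/\gamma$.

For part 2, let $\Psi(\theta,e)=\Phi(\theta)+\delta e$ on $B'=B\times[-1,1]^r$. Its $r\times r$ minors are bounded by $\bar\gamma=\delta^r\max_j\gamma_j\delta^{-j}$. Open cubes of side $2\delta$ centred on a maximal $2\delta$-separated subset of $\Phi(B)$ are disjoint and lie in $\Psi(B')$. So it suffices to prove
$$\operatorname{vol}\Psi(B')\le\ell^{O(\ell)}\bar\gamma.$$

For each of the $3^{m+r}$ relatively open faces $F$ of $B'$, let $\Psi_F$ be the restriction, written in the free coordinates $\xi$. By Sard's theorem, choose $o\in\mathbb R^{m+r}$ so that, for every $F$, its projection $o_F$ is a regular value of
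$$(\xi,\lambda)\mapsto\xi-\nabla\Psi_F(\xi)^{\mathsf T}\lambda,\qquad(\xi,\lambda)\in F\times\mathbb R^r.$$
Each preimage $Z_F$ of $o_F$ is a manifold of dimension $r$.

Almost every value in $\Psi(B')$ is regular for all the $\Psi_F$. A point of its fibre nearest to $o$ lifts, by Lagrange multipliers, to some $Z_F$. Therefore
$$\operatorname{vol}\Psi(B')\le\sum_F\int_{Z_F}|d\Psi_1\wedge\dots\wedge d\Psi_r|\le\bar\gamma\sum_F\sum_{|\mathcal I|=r}\int_{Z_F}|d\xi_{\mathcal I}|.$$
Fix $\xi_{\mathcal I}$. The points of $Z_F$ above it at which $d\xi_{\mathcal I}\ne0$ are nondegenerate solutions of $\dim F$ equations of degree at most $d$ in $\dim F$ unknowns. Each of the last integrals is thus at most $d^{m+r}(C\ell)^r$, and there are at most $6^{m+r}$ of them. $\blacksquare$

### 6.4 Proof of Lemma 4

The kernel in (2) has cross ratios at most $e^{4\beta}$. So the image of $U_{y,q}$ has $d_H$-diameter at most $4\beta$, and the theorem of Birkhoff (1957) gives
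$$d_H(U_{y,q}\sigma,U_{y,q}\sigma')\le\tanh(\beta)\,d_H(\sigma,\sigma'). \tag{13}$$

Let $r=\lceil2\ell\rceil$. The transition kernel is bounded below on $K^2$, and its $j$th Taylor coefficient in $x'$ is at most $C2^{-j}$. Hence, if the first $r$ moments of $\sigma,\sigma'$ agree within $C\delta$ and $|y-y'|\le\delta$, then $d_H(U_{y,q}\sigma,U_{y',q}\sigma')\le C\delta$. Gridding the last observation costs a factor $e^{O(\ell)}$, so it suffices to cover the moment vectors of $\Sigma_\ell$.

By (13), we need only consider states reached from $\sigma_0$ in $m\le C\ell$ steps. Fix $m$ and the modes, at the cost of another factor $e^{O(\ell)}$. The moment map $\Phi:[-\ell,\ell]^m\to\mathbb R^r$ is tame, and
$$\partial\Phi_l/\partial y_i=w^{-2}\operatorname{Cov}(x_m^l,x_i).$$
The covariance is taken under the law of $(x_0,\dots,x_m)$ given the observations and safety. This law is Markov, with backward kernels
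$$P_k(x,dx')=e^{\beta xx'}\nu_{k-1}(x')\,dx'/F_{k-1}(x).$$
Thus $\mathbb E[x_i\mid x_m]=\psi_i(x_m)$, where $\psi_i=P_m\cdots P_{i+1}\mathrm{id}$.

For functions on $K$, let $[\varphi_1,\dots,\varphi_j]=\sup_{x\in K^j}|\det[\varphi_i(x_l)]|$. This quantity has three properties.

- Applying $P_k$ to every function does not increase it, because the new determinant is an average of the old ones.
- Applying $P_k$ also multiplies it by at most $\kappa_je^{Cj^2}$. This follows from Andréief's identity, (7), and $F_{k-1}\ge e^{-\beta}\int_K\nu_{k-1}$.
- Appending $\mathrm{id}$ to the list multiplies it by at most $j+1$.

For $i_1<\dots<i_j$, the list $\psi_{i_1},\dots,\psi_{i_j}$ is built by appending $\mathrm{id}$ a total of $j$ times, with at least one kernel applied between consecutive additions. Therefore
$$[\psi_{i_1},\dots,\psi_{i_j}]\le j!\prod_{l<j}\kappa_le^{Cl^2}.$$
A minor of $\nabla\Phi$ in these columns is an average of that determinant times $j$ factors of the form $w^{-2}(x^l-\Phi_l)$. We may thus take $\gamma_j=\exp(-\frac16j^3\log j+Cj^3)$ in Lemma 3.

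The logarithm of the covering number is at most
$$O(\ell\log\ell)+\max_j\big(j\ell-\tfrac16j^3\log j+Cj^3\big).$$
Indices $j\le\sqrt\ell/\log\ell$ contribute $o(\Gamma(\ell))$. For larger $j$, the expression being maximized is at most $j\ell-(\frac1{12}-o(1))j^3\log\ell$, whose maximum is $(\frac43+o(1))\Gamma(\ell)$. Choosing a point of $\Sigma_\ell$ in each covering set gives the net. $\blacksquare$

### 6.5 Proof of Theorem 1

The upper bound is Lemma 4 with $\delta=c\varepsilon$.

For the lower bound, let $J_0$ consist of columns $1,\dots,n$ of $J$. The two omitted columns have length $O(\sqrt n)$, so Lemma 1 gives
$$\sqrt{\det J_0^{\mathsf T}J_0}\ge\exp(-\tfrac16n^3\log n-Cn^3). \tag{14}$$
By Cauchy–Binet, some $n\times n$ minor of $J_0$ satisfies the same bound with a larger $C$.

Take $n=\lfloor2\sqrt{L/\log L}\rfloor$, all modes equal to zero, and $y\in[Y_0-1,Y_0]^n$. Consider the parameters $\theta$ for which $\sigma_n$ lies in one given $\varepsilon$-ball, and let $\theta^0$ be one of them. For $\tau\in[0,1]$, the value $f_\theta(\tau)$ is a ratio of two integrals of $\sigma_n$ against kernels with values in $[c,C]$. Hence the tame map with components
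$$\Phi_i(\theta)=(f_\theta-f_{\theta^0})(i/(n+2)),\qquad 1\le i\le n+2,$$
is $O(\varepsilon)$ on these parameters. Its Jacobian is $J_0$.

Part 1 of Lemma 3 bounds the volume of the parameters belonging to each ball. Their total volume is $w^{-2n}$, so
$$\log\mathcal C(\varepsilon,Y_0)\ge nL-\tfrac16n^3\log n-O(n^3+L\log L)=(\tfrac43-o(1))\Gamma(L).\qquad\blacksquare$$

### 6.6 Proof of Theorem 2

**Lower bound.** Let $n=\lfloor\sqrt{2L/\log L}\rfloor$ and $N=n+3$. Take an $\varepsilon$-optimal controller with $M$ states. Fixing a suitable seed makes it deterministic. Replacing its last command by the best one for the full history gains at most $\varepsilon$. We bound this gain from below.

For each observation sequence, keep only the mode sequence in which $q_{k+1}$ is the first mode with $T_q(q_{k+1}\mid q_k,u_k)\ge\frac12$. Its weight is at least $2^{-n-2}$. Along it, modes and memory states are deterministic causal functions of the observations.

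Restrict $y=(y_1,\dots,y_n)$ to $[Y_0-1,Y_0]^n$. Partition this unit cube into at most $2^{n+1}M$ cells according to $(q_1,\dots,q_{n+1},m_n)$. Within a cell:

- $(\theta_1,\dots,\theta_n)$ is a translate of $y/w^2$, and $\theta_{-1},\theta_0$ are fixed;
- $q_{n+2}$ depends only on $y_{n+1}$;
- $u_{n+2}$ depends only on $(y_{n+1},y_{n+2})$.

Take $S=O(n)$ from Lemma 2. Let $y_{n+1}/w^2$ range over $[S+C,2S-C]$, and keep the part on which $q_{n+2}$ takes its more frequent value. This gives each cell a set $A\subset[S,2S]$ of values of $s$, of measure at least $S/3$. On $A\times[0,2]$, the last command is one function of $(s,t)$ for the entire cell. Define
$$\mathcal E(y)=\frac1{|A|}\int_A\int_0^2|t-t_\theta(s)|\,\mathbf 1\{\text{the last command is not optimal}\}\,dt\,ds.$$

On the region retained, the factor $Z$ in (5) is at least $e^{-Cn^2}$. Changing the command changes the probability of heating by at least $c$. With (6), this gives
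$$\int\mathcal E(y)\,dy\le e^{Cn^2}\varepsilon.$$
If $y,y'$ share a cell and $t$ lies strictly between their thresholds, the common command is wrong for one of them. Therefore
$$\mathcal E(y)+\mathcal E(y')\ge\tfrac14\|t_\theta-t_{\theta'}\|_A^2.$$

Call $y$ good if $\mathcal E(y)\le2e^{Cn^2}\varepsilon$. The good points have volume at least $\frac12$. Any two good points in a cell satisfy
$$\|t_\theta-t_{\theta'}\|_A\le\delta:=e^{Cn^2}\sqrt\varepsilon=\varepsilon^{1/2-o(1)}.$$

Fix a good parameter $\theta^0$ in a cell, and define the tame map
$$\Phi_l(\theta)=\langle G_{f_\theta}(s,t_{\theta^0}(s)),(S/s)^l\rangle_A,\qquad0\le l\le D,\quad\theta\in[R,R']^n.$$
At good points of the cell, $|\Phi|_\infty\le C\delta$ by (6). For $\xi\in\mathbb R^n$, put $p=\sum_{j=1}^n\xi_j\partial_jf_\theta$. Replacing $t_{\theta^0}$ by $t_\theta$ changes each component of $\nabla\Phi\,\xi$ by at most $C\delta\|p\|$. Since $n=o(L)$, this error is negligible in Lemma 2, and
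$$|\nabla\Phi\,\xi|\ge e^{-Cn}\|p\|\ge\frac{e^{-Cn}}{\sqrt{n+2}}\,|J_0\xi|.$$

Compare Gram determinants, and use (14) and Cauchy–Binet. At every good point, some $n\times n$ minor of $\nabla\Phi$ has modulus at least $\exp(-\frac16n^3\log n-Cn^3)$. Applying part 1 of Lemma 3 in each cell and summing gives
$$\tfrac12\le M\,\delta^n\exp\big(\tfrac16n^3\log n+O(n^3+L\log L)\big).$$
Hence
$$\log M\ge\tfrac12nL-\tfrac16n^3\log n-O(n^3+L\log L)=\big(\tfrac{\sqrt2}3-o(1)\big)\Gamma(L).$$

**Upper bound.** Fix any horizon. Let $V_k(\sigma,q)$ be the optimal probability of future safety when $x_k$ has density $\sigma$ on $K$ and the *next* mode is $q$. Then
$$V_k(\sigma,q)=\sup_\psi\int_K\sigma B_{\psi,q},\qquad B_{\psi,q}(x)=\int_K\frac{e^{-(x'-ax-b(q))^2/2v^2}}{\sqrt{2\pi v^2}}\,\psi(x')\,dx'.$$
Here $\psi(x')\in(0,1]$ is the success probability, from $x_{k+1}=x'$, of a continuation policy. The family of such $\psi$ does not depend on $\sigma$.

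Let $\mathcal A_k(\sigma)=\log(V_k(\sigma,0)/V_k(\sigma,1))$. Its sign determines the optimal command, and a wrong command loses at most $|\mathcal A_k(\sigma)|$. The expression for $V_k$ is monotone and positively homogeneous in $\sigma$, so $\mathcal A_k$ is $1$-Lipschitz for $d_H$.

The controller stores a point of the net in Lemma 4, to which we add $\sigma_0$. It applies (2), rounds to the nearest point of the net, and issues the optimal command for that point. If $|y_k|>\ell$, it moves to an arbitrary state. Until that happens, (13) keeps its state within $\delta'=C\delta$ of $\sigma_k$. It can therefore err only when $|\mathcal A_k(\sigma_k)|\le\delta'$.

Each step is safe with conditional probability at most some $\lambda<1$, even given all the observation noises. Telescoping the dynamic programming equations gives
$$r_K^*-r_K(\pi)\le\delta'\sum_{k=1}^{N-1}\mathbb P^\pi\big[x_0,\dots,x_k\in K,\ |\mathcal A_k(\sigma_k)|\le\delta'\big]+\sum_{k\ge1}k\lambda^k\,\mathbb P[|w_1|>\ell-1]. \tag{15}$$
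The right side is at most $C\delta+Ce^{-c\ell^2}$, uniformly in $N$. Taking $\delta=c\varepsilon$ proves the general upper bound.

**The case $b(1)-b(0)>2$.** Fix the history before time $k$ and the mode $q_k$, and write $\sigma^y$ for the information state when $y_k=y$. By (2), $\sigma^y(x)$ is proportional to $e^{yx/w^2}$ times a function that is independent of $y$ and takes values in $[c,C]$.

For every $\psi$ we have $(\log B_{\psi,q})'(x)=\beta(\bar x-ax-b(q))$, where $\bar x\in K$ is a weighted mean of $x'$. So these logarithmic derivatives are bounded on $K$. For any $\psi,\tilde\psi$, the ratio $\varrho=B_{\psi,0}/B_{\tilde\psi,1}$ also satisfies
$$(\log\varrho)'\ge\beta\big(b(1)-b(0)-2\big)>0.$$
Taking moments under the density proportional to $\sigma^yB_{\tilde\psi,1}$, we find
$$\frac d{dy}\log\frac{\int\sigma^yB_{\psi,0}}{\int\sigma^yB_{\tilde\psi,1}}=\frac{\operatorname{Cov}(x,\varrho(x))}{w^2\,\mathbb E\varrho(x)}\ge c\operatorname{Var}x\ge\frac c{1+y^2}.$$
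The last inequality holds because this density is within constant factors of the normalized exponential density $e^{yx/w^2}$ on $K$.

Integrate from $y$ to $y'>y$, clear denominators, and take suprema over $\psi$ and $\tilde\psi$. The result is
$$\mathcal A_k(\sigma^{y'})-\mathcal A_k(\sigma^y)\ge c(\arctan y'-\arctan y).$$
Given the past, $q_k$ and any $x_k\in K$, the density of $y_k$ is at most $C/(1+y^2)$. The $k$th probability in the first sum of (15) is therefore at most $C\delta'\lambda^k$, and the total loss is at most $C\delta^2$. With $\delta=c\sqrt\varepsilon$, Lemma 4 gives
$$\log M(\varepsilon)\le(\tfrac43+o(1))\Gamma(L/2)=(\tfrac{\sqrt2}3+o(1))\Gamma(L).\qquad\blacksquare$$

## References

Abate, A., Prandini, M., Lygeros, J., Sastry, S., 2008. Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems. *Automatica* 44, 2724–2734.

Atar, R., Zeitouni, O., 1997. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 697–725.

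Baryshnikov, Y., 2001. GUEs and queues. *Probab. Theory Related Fields* 119, 256–274.

Birkhoff, G., 1957. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 219–227.

Ding, J., Abate, A., Tomlin, C., 2013. Optimal control of partially observable discrete time stochastic hybrid systems for safety specifications. *American Control Conference*, 6231–6236.

Feng, P., Meng, C., 2026. Recursive memory for prediction and generation. arXiv:2611.13760.

Harish-Chandra, 1957. Differential operators on a semisimple Lie algebra. *Amer. J. Math.* 79, 87–120.

Hazewinkel, M., Marcus, S.I., Sussmann, H.J., 1983. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems & Control Letters* 3, 331–340.

Hsu, D., Lee, W.S., Rong, N., 2007. What makes some POMDP problems easy to approximate? *Advances in Neural Information Processing Systems* 20.

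Itzykson, C., Zuber, J.-B., 1980. The planar approximation. II. *J. Math. Phys.* 21, 411–421.

James, M.R., Baras, J.S., Elliott, R.J., 1994. Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems. *IEEE Trans. Automat. Control* 39, 780–792.

Kara, A.D., Bayraktar, E., Yüksel, S., 2024. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895.

Kushilevitz, E., Nisan, N., 1997. *Communication Complexity*. Cambridge University Press.

Kutay, E., Eryilmaz, A., Shroff, N., 2026. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414.

Lesser, K., Oishi, M., 2014a. Reachability for partially observable discrete time stochastic hybrid systems. arXiv:1401.5756.

Lesser, K., Oishi, M., 2014b. Computational techniques for reachability analysis of partially observable discrete time stochastic hybrid systems. arXiv:1404.5906.

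Lesser, K., Oishi, M., 2014c. Approximate safety verification and control of partially observable stochastic hybrid systems. arXiv:1410.8054.

Remez, E.J., 1936. Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow* 13, 93–95.

Yomdin, Y., Comte, G., 2004. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.
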